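# Planning in Forgetful POMDPs in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted MDP can be solved in time polynomial in the logarithm of its horizon $H=1/(1-\gamma)$. For Partially Observable MDPs (POMDPs), grid algorithms instead pay a power of $H$ that grows with the dimension. This is so even when the dimension is taken to be the rank $r$ of the multiplicity automaton representing the POMDP.

We remove this power of $H$ for every POMDP whose belief state forgets its prior, a class which contains the observable POMDPs. If forgetting takes $m$ steps, then we find a controller whose normalized return is within $\epsilon$ of the best history dependent policy, in time $(m/\epsilon)^{O(r)}(|S|\log(mH/\epsilon))^{O(r^2)}$ times a polynomial in the input length. No mixing or connectivity is assumed.

We also show that the quadratic exponent is optimal under the Exponential Time Hypothesis, both for $\log H$ and for $|S|$. It follows that the rank cannot replace the number of states in long horizon planning, and that logarithmic rank does not make planning tractable when the horizon is polynomial.

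## 1 Introduction

Many sequential decision problems are decided by rare events, such as a failure that may occur once in a billion steps. Planning for them requires a discount factor $\gamma$ very close to one, that is, a very long horizon $H=1/(1-\gamma)$. In a Markov Decision Process (MDP) this is no obstacle, since linear programming finds an optimal policy in time polynomial in $\log H$.

The picture changes when the state is hidden. For Partially Observable MDPs (POMDPs), the undiscounted value cannot be approximated at all (Madani et al. [2003]), so the running time must depend on $H$. In known algorithms it does so heavily. Grid methods (Lovejoy [1991]) and covering number bounds (Hsu et al. [2007]) resolve the belief state to a precision that is polynomially small in $H$, and so cost $H^{O(n)}$ for $n$ states. Even-Dar et al. [2005] represented the POMDP as a multiplicity automaton, or equivalently as a predictive state representation (Littman et al. [2001]). This replaced $n$ by the rank $r\le n$ and gave a running time of $(rH/\epsilon)^{O(r)}$.

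A second line of work assumes that the belief state forgets its prior within about $m$ steps, and plans with a window of recent observations (Kara and Yüksel [2022], Golowich et al. [2022]). The assumption holds in all observable POMDPs, which were introduced by Even-Dar et al. [2007]. The window has length about $m\log H$, so the cost is again a power of $H$. Algorithms for an infinite undiscounted horizon are known when the hidden part of the state is static (Chatterjee et al. [2025]), when it evolves deterministically given the observations (Fijalkow et al. [2026]), or when it is revealed from time to time (Asadi et al. [2026]). These classes do not cover a randomly moving state seen through a noisy sensor.

Our first contribution is a planning algorithm for all forgetful POMDPs that is polylogarithmic in $H$ and exponential only in the rank (Theorem 5.1). For fixed $r$ and polynomially bounded $m$, it is a fully polynomial approximation scheme with $\gamma$ written in binary. To our knowledge, no such scheme was known even for observable POMDPs with a fixed number of states.

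Our second contribution is a matching lower bound (Theorem 6.1). The running time contains the factor $(n\log H)^{O(r^2)}$. Under the Exponential Time Hypothesis (ETH), neither $n$ nor $\log H$ can have an exponent $o(r^2)$. This separates the rank from the number of states: for polynomial horizons and polylogarithmic $m$, planning is fixed parameter tractable in the number of states but not in the rank. It also limits the suggestion of Even-Dar et al. [2005] that logarithmic rank makes planning efficient, which fails once $H$ is allowed to be polynomial in $n$.

The lower bounds apply to general POMDPs as well. The upper bound needs forgetting, and we do not know whether it holds without it.

We now sketch the main difficulty. If the belief state is rounded to relative precision $\rho$, then forgetting ensures that each transition probability is wrong by a factor of only about $1\pm\rho$. But this error is made $H$ times, and we need $\rho\gg 1/H$. Perturbation bounds that do not involve $H$ are known for Markov chains (O'Cinneide [1993]) and for MDPs and stochastic games (Solan [2003]). They bound the change in value by $\rho$ times the number of states. A grid of precision $\rho$ has more than $1/\rho$ states, so here these bounds say nothing.

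We prove a perturbation bound in which the number of states is replaced by the number of *cells*. A cell is a set of states whose transition probabilities agree up to a constant factor. Refining the grid does not create new cells, so $\rho$ can be chosen after the cells have been counted.

Section 2 defines the model. Section 3 proves the perturbation bound. Section 4 builds the grid, and Section 5 presents and analyzes the planning algorithm. Section 6 contains the lower bounds.

## 2 Model

### 2.1 POMDPs and Their Rank

A POMDP is specified by:

- A finite set of states $S$, with $n=|S|$, and a finite set of actions $A$.
- A finite set of signals $Z$. A signal $z$ comprises the observation and a reward $R(z)\in[0,1]$.
- For each $\sigma=(a,z)\in\Sigma=A\times Z$, a matrix $\mu_\sigma$. Its entry $(i,j)$ is the probability that action $a$ in state $i$ produces signal $z$ and next state $j$.
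- An initial belief state $b_0$ and a discount factor $\gamma\in(0,1)$.

All numbers are rational, and $\ell$ denotes the length of the input in bits. We normalize the return of a policy to $(1-\gamma)E[\sum_{t\ge1}\gamma^{t-1}R(z_t)]\in[0,1]$, and write $V^*$ for the optimal return from $b_0$. Deterministic policies attain $V^*$, so we consider only those.

For a word $w=\sigma_1\cdots\sigma_t$ let $\mu_w=\mu_{\sigma_1}\cdots\mu_{\sigma_t}$. For a nonnegative row vector $x$ let $|x|=x\mathbf 1$ be its mass. A belief state $b$ is updated to $b_w=b\mu_w/|b\mu_w|$.

For a $t$-step policy $\pi$, let $\pi(w)=1$ if the actions in $w\in\Sigma^t$ are the ones that $\pi$ prescribes, and $\pi(w)=0$ otherwise. Then

$$P_x^\pi(w)=\pi(w)\,|x\mu_w|$$

is a measure on $\Sigma^t$ of total mass $|x|$.

The matrices $\mu_\sigma$ form a multiplicity automaton. The *rank* $r$ of the POMDP is the dimension of

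$$U=\mathrm{span}\{\mu_w\mathbf 1: w\in\Sigma^*\}.$$

This is the rank used by Even-Dar et al. [2005]. A basis of $U$ is found in polynomial time by starting from $\mathbf 1$ and closing under the matrices $\mu_\sigma$.

### 2.2 Forgetting

We compare belief states by their predictions:

$$\mathrm{dist}(b,b')=\sup_{t,\pi}\|P_b^\pi-P_{b'}^\pi\|_1\le\|b-b'\|_1 .$$

Let $u$ be the uniform belief state. Since $b\le nu$, the update $u_w$ is defined whenever $b_w$ is.

**Definition 2.1** *A POMDP has forgetting time $m\ge1$ if for every belief state $b$, every $\tau\in(0,1/2]$, every $t\ge m\ln(n/\tau)$ and every $t$-step policy $\pi$,*

$$E_{w\sim P_b^\pi}[\mathrm{dist}(b_w,u_w)]\le\tau .$$

An MDP has $m=1$. If each step reveals the state with probability at least $\alpha$, then $m=O(1/\alpha)$.

The main example is an $\alpha$-*observable* POMDP. Here the signal is drawn from the new state through a stochastic matrix $O$ that satisfies $\|bO-b'O\|_1\ge\alpha\|b-b'\|_1$ for all belief states $b,b'$. The belief contraction theorem of Golowich et al. [2022] gives $E\|b_w-u_w\|_1\le\tau$ once $t\ge C\alpha^{-4}\ln(n/\tau)$, for an absolute constant $C$. Thus $m=O(\alpha^{-4})$, whatever the transitions are.

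As the case of MDPs shows, it is only the estimate of the state that forgets. The process itself may take $H$ steps to mix, or may never mix, and an action may have permanent consequences.

## 3 Relative Perturbations of MDPs

This section concerns MDPs only. We start with the notion of closeness, which is the one familiar from approximate differential privacy.

**Definition 3.1** *For nonnegative functions $P,Q$ on a finite set $W$, write $P\approx_{\rho,\eta}Q$ if $\sum_w(P(w)-e^\rho Q(w))^+\le\eta$ and $\sum_w(Q(w)-e^\rho P(w))^+\le\eta$.*

We use two properties, for $\rho,\rho'\le1$. The first is immediate from the definition:

$$P\approx_{\rho,\eta}Q\ \text{ and }\ Q\approx_{\rho',\eta'}Q'\quad\text{imply}\quad P\approx_{\rho+\rho',\,3(\eta+\eta')}Q'. \tag{1}$$

For the second, note that $Q-P\le2\rho P+(Q-e^\rho P)^+$ and $P-Q\le\rho P+(P-e^\rho Q)^+$. Hence, for distributions $P\approx_{\rho,\eta}Q$ and any $\varphi:W\to[-1,1]$,

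$$|E_Q\varphi-E_P\varphi|\le2\rho\,E_P|\varphi|+2\eta. \tag{2}$$

Consider a finite MDP in the following form. Taking action $\pi$ in state $x$ produces an outcome $w\in W$ with distribution $P(\cdot|x,\pi)$. The outcome alone determines the reward $R(w)\in[0,1]$ and the next state $y(w)$. With discount factor $\Gamma$, the optimal value function satisfies

$$V(x)=\max_\pi E_{x,\pi}[f],\qquad\text{where } f(w)=(1-\Gamma)R(w)+\Gamma V(y(w))\in[0,1].$$

**Definition 3.2** *An $(N,\eta)$-partition divides the states into $N$ cells such that $P(\cdot|x,\pi)\approx_{1,\eta}P(\cdot|x',\pi)$ for every action $\pi$ and all $x,x'$ in the same cell.*

**Definition 3.3** *A $(\rho,\eta)$-perturbed run from $x_1$ is a random sequence of outcomes $w_1,w_2,\ldots$, with states $x_{j+1}=y(w_j)$, that has the following property. The outcomes $w_1,\ldots,w_{j-1}$ determine an action $\pi_j$ and a number $\eta_j$, with $E[\eta_j]\le\eta$, such that the conditional distribution $Q_j$ of $w_j$ satisfies $Q_j\approx_{\rho,\eta_j}P(\cdot|x_j,\pi_j)$. The return of the run is $(1-\Gamma)E[\sum_{j\ge1}\Gamma^{j-1}R(w_j)]$.*

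The perturbation may depend on the entire past.

**Theorem 3.1** *Suppose that the MDP has an $(N,\eta)$-partition and that $36N\rho\le1$. Let*

$$\Delta=36N\rho+\frac{5\eta}{1-\Gamma}.$$

*Every $(\rho,\eta)$-perturbed run from $x_1$ has return at most $V(x_1)+\Delta$. If each $\pi_j$ is optimal at $x_j$, then the return is also at least $V(x_1)-\Delta$.*

Only the additive error $\eta$ is multiplied by the horizon.

The proof rests on two lemmas. Let $c(x)$ be the minimum of $V$ over the cell of $x$, which we call the *floor* of the cell. Let

$$D(x,\pi)=E_{x,\pi}[(c(x)-f)^+]$$

be the expected drop below the floor. The first lemma is an inequality of Harnack type. It says that this drop controls all movement of the value.

**Lemma 3.2** *For every state $x$ and action $\pi$, $\ E_{x,\pi}|f-c(x)|\le9D(x,\pi)+4\eta$.*

**Proof:** Write $c=c(x)$, and let $x'$ be a state in the cell of $x$ with $V(x')=c$. Action $\pi$ is available at $x'$, so $E_{x',\pi}[f]\le c$. Equivalently, $E_{x',\pi}(f-c)^+\le E_{x',\pi}(c-f)^+$. Using Definition 3.2 twice,

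$$E_{x,\pi}(f-c)^+\le e\,E_{x',\pi}(f-c)^++\eta\le e\,E_{x',\pi}(c-f)^++\eta\le e^2D(x,\pi)+(e+1)\eta .$$

Now add $D(x,\pi)$ to both sides. □

The second lemma charges the drops to a bounded potential, in the manner of Doob's crossing inequality. Let $c_1,\ldots,c_N$ be the floors of the cells, and define

$$\Phi(v)=\frac1N\sum_{i=1}^N(c_i-v)^+ .$$

This function is convex and 1-Lipschitz, and it maps $[0,1]$ into $[0,1]$.

**Lemma 3.3** *For every state $x$ and action $\pi$, $\ E_{x,\pi}[\Phi(f)]\ge\Phi(V(x))+D(x,\pi)/N$.*

**Proof:** By Jensen's inequality and $E_{x,\pi}[f]\le V(x)$, every $i$ satisfies $E_{x,\pi}(c_i-f)^+\ge(c_i-V(x))^+$. For the cell of $x$, the left side is $D(x,\pi)$ and the right side is zero. □

**Proof of Theorem 3.1:** Let $\theta=36N\rho\le1$ and $\psi_\pm(v)=v\pm\theta\Phi(v)$. Both functions are 2-Lipschitz, $\psi_+$ is convex, and $\psi_-$ is concave.

Condition on $w_1,\ldots,w_{j-1}$, and write $P$, $c$ and $D$ for the quantities at $(x_j,\pi_j)$. Apply (2) to $\varphi=(\psi_\pm(f)-\psi_\pm(c))/2$, and then Lemma 3.2:

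$$|E_{Q_j}\psi_\pm(f)-E_P\psi_\pm(f)|\le4\rho E_P|f-c|+4\eta_j\le\frac{\theta D}{N}+\eta+4\eta_j. \tag{3}$$

By Lemma 3.3, $E_P\psi_-(f)\le\psi_-(V(x_j))-\theta D/N$. When we combine this with (3), the terms in $D$ cancel. Taking expectations and using the concavity of $\psi_-$,

$$E\big[(1-\Gamma)\psi_-(R(w_j))+\Gamma\psi_-(V(x_{j+1}))\big]\le E[\psi_-(V(x_j))]+5\eta .$$

Multiply by $\Gamma^{j-1}$ and sum over $j$. Since $v-\theta\le\psi_-(v)\le v$, the return is at most $V(x_1)+\Delta$.

If $\pi_j$ is optimal, then $E_P[f]=V(x_j)$, and Lemma 3.3 gives $E_P\psi_+(f)\ge\psi_+(V(x_j))+\theta D/N$. By (3) and the convexity of $\psi_+$,

$$E\big[(1-\Gamma)\psi_+(R(w_j))+\Gamma\psi_+(V(x_{j+1}))\big]\ge E[\psi_+(V(x_j))]-5\eta .$$

Summing as before and using $v\le\psi_+(v)\le v+\theta$ gives the lower bound. □

## 4 A Floating Point Grid

To apply Theorem 3.1 we need a grid that preserves the probabilities of all tests, including very unlikely ones, up to a small relative error. Even-Dar et al. [2005] round the coefficients of a belief state in a barycentric spanner. Those coefficients have signs, so rounding them gives only an additive guarantee. We instead use $r$ nonnegative coefficients, and let the $r$ basis states depend on the belief state.

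Throughout the section, $K$ and $L$ are positive integers, $\tau=2^{-L}$, and $\delta$ is a power of two with $r\tau\le\delta\le1/(10K)$. All constants in $O(\cdot)$ are absolute.

### 4.1 Rounding a Belief State

For nonnegative vectors, write $x\preceq x'$ if $|x\mu_w|\le|x'\mu_w|$ for every word $w$. This order is preserved by sums, by nonnegative scalars, and by right multiplication by $\mu_\sigma$. It is implied by the entrywise order.

Call a number in $[\tau,1]$ a *float with exponent* $j\in\{0,\ldots,L\}$ if it lies in $[2^{-j},2^{1-j})$ and is a multiple of $\delta2^{-j}$.

**Definition 4.1** *The grid $G$ consists of the vectors with mass in $[1-2\delta,1]$ that have at most $r$ nonzero entries, all of them floats. Two grid vectors are in the same cell if they have the same support and the same exponents.*

Thus $|G|\le(1+n(L+1)/\delta)^r$. The number of cells is at most

$$N_0=(1+n(L+1))^r,$$

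which does not depend on $\delta$.

**Lemma 4.1** *There is a polynomial time map $\mathrm{rd}$ from belief states to $G$ such that*

$$\mathrm{rd}(b)\preceq b\qquad\text{and}\qquad(1-\delta)b\preceq\mathrm{rd}(b)+h(b),$$

*for some vector $h(b)\ge0$ with $|h(b)|\le r\tau$.*

**Proof:** Consider the constraints $b'\ge0$ and $b'v=bv$ for all $v\in U$. They are feasible and involve $r$ equations, so we can compute a solution $b'$ with at most $r$ nonzero entries. It satisfies $|b'\mu_w|=|b\mu_w|$ for all $w$.

Let $h(b)$ consist of the entries of $b'$ that are below $\tau$. Let $\mathrm{rd}(b)$ consist of the other entries, each rounded down to a float. Then $\mathrm{rd}(b)\le b'$ and $(1-\delta)b'\le\mathrm{rd}(b)+h(b)$ entrywise. In particular, $|\mathrm{rd}(b)|\ge1-\delta-r\tau\ge1-2\delta$. □

### 4.2 The Grid Filter

For $g\in G$ and $\sigma\in\Sigma$, define

$$g\circ\sigma=\mathrm{rd}(g\mu_\sigma/|g\mu_\sigma|),$$

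with $g\circ\sigma=\mathrm{rd}(u)$ if $g\mu_\sigma=0$. Extend $\circ$ to words one letter at a time. Under a $K$-step policy $\pi$, the grid assigns to $w=\sigma_1\cdots\sigma_K$ the probability

$$\hat P^\pi_g(w)=\pi(w)\prod_{t=1}^K\frac{|g_{t-1}\mu_{\sigma_t}|}{|g_{t-1}|},\qquad g_0=g,\quad g_t=g_{t-1}\circ\sigma_t .$$

Finally, let $y(w)=\mathrm{rd}(u)\circ w$. This is the grid's estimate of the belief state after $w$, computed with no knowledge of what came before $w$.

**Theorem 4.2** *There is an absolute constant $C_1\ge10$ with the following property. Let $\rho=C_1K\delta$ and $\eta=C_1nKr\tau/\delta$, and suppose that $\rho\le1/10$. Then, for every $K$-step policy $\pi$ and every belief state $b$:*

*(a) $\hat P^\pi_{\mathrm{rd}(b)}\approx_{\rho,\eta}P^\pi_b$.*

*(b) $\hat P_g^\pi\approx_{1,\eta}\hat P^\pi_{g'}$ whenever $g$ and $g'$ are in the same cell.*

*(c) If $K\ge m\ln(n/\tau)$, there are numbers $\eta(w)$ with $E_{w\sim P^\pi_b}[\eta(w)]\le\eta$ such that $\hat P^{\pi'}_{y(w)}\approx_{\rho,\eta(w)}P^{\pi'}_{b_w}$ for every $K$-step policy $\pi'$.*

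Conditioning on an unlikely word can magnify the mass that rounding discards. The next lemma avoids this by working with unnormalized vectors.

Say that $g\in G$ *rounds* a nonnegative vector $x$, with $|x|\le1$, if $g\preceq x$ and $(1-\delta)x\preceq g+h$ for some $h\ge0$ with $|h|\le r\tau$. Then $\mathrm{rd}(b)$ rounds $b$, and every grid vector rounds itself.

**Lemma 4.3** *Suppose that $g$ rounds $x$. For a word $w$ of length $t$, let $c_w=\prod_{i\le t}|g_{i-1}\mu_{\sigma_i}|$. There are vectors $h_w\ge0$ such that*

$$c_w\,(g\circ w)\preceq x\mu_w,\qquad(1-\delta)^{t+1}x\mu_w\preceq c_w\,(g\circ w)+h_w,$$

*and $\sum_{w\in\Sigma^t}\pi(w)|h_w|\le(t+1)r\tau$ for every $t$-step policy $\pi$.*

**Proof:** We use induction on $t$. The case $t=0$ is the hypothesis.

Let $v=(g\circ w)\mu_\sigma$, so that $c_{w\sigma}=c_w|v|$. By Lemma 4.1,

$$c_{w\sigma}(g\circ w\sigma)\preceq c_wv\qquad\text{and}\qquad(1-\delta)c_wv\preceq c_{w\sigma}(g\circ w\sigma)+c_{w\sigma}h(v/|v|),$$

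where all terms are taken to be zero if $v=0$. Multiply the two relations for $w$ by $\mu_\sigma$ and combine them with these. This gives both relations for $w\sigma$, with

$$h_{w\sigma}=h_w\mu_\sigma+c_{w\sigma}h(v/|v|).$$

When we sum over the words consistent with $\pi$, the first term keeps its total mass. The second adds at most $r\tau$, because grid vectors have mass at most one and so $\sum\pi(w\sigma)c_{w\sigma}\le1$. □

**Proof of Theorem 4.2:** Suppose that $g$ rounds $x$. Since grid vectors have mass in $[1-2\delta,1]$,

$$\pi(w)c_w\le\hat P_g^\pi(w)\le(1-2\delta)^{-K}\pi(w)c_w .$$

Taking masses in Lemma 4.3 gives $(1-2\delta)c_w\le|x\mu_w|$ and $(1-\delta)^{K+1}|x\mu_w|\le c_w+|h_w|$. Therefore

$$\hat P^\pi_g\approx_{O(K\delta),\,O(Kr\tau)}P^\pi_x. \tag{4}$$

This proves (a).

If $g$ and $g'$ are in the same cell, then $g\le2g'$ and $g'\le2g$, so $P_g^\pi\approx_{\ln2,\,0}P_{g'}^\pi$. Apply (4) to $g$ and to $g'$, and chain the three relations by (1). The total relative error is $\ln2+O(K\delta)\le1$, which proves (b).

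For (c), apply Lemma 4.3 with $x=u$ and $g=\mathrm{rd}(u)$, and divide by $|u\mu_w|$. With $k_w=c_w/|u\mu_w|$ and $h'_w=h_w/|u\mu_w|$, we obtain

$$k_w\,y(w)\preceq u_w,\qquad(1-\delta)^{K+1}u_w\preceq k_w\,y(w)+h'_w .$$

If $|h'_w|\le\delta$, then taking masses shows that $1-(K+2)\delta\le k_w\le1/(1-2\delta)$. Hence, for every $\pi'$,

$$P^{\pi'}_{y(w)}\approx_{O(K\delta),\,O(|h'_w|/\delta)}P^{\pi'}_{u_w}.$$

If $|h'_w|>\delta$, the same relation holds trivially, because its additive error is at least one.

We also have $P^{\pi'}_{u_w}\approx_{0,\,\mathrm{dist}(b_w,u_w)}P^{\pi'}_{b_w}$. Chaining these two relations with (4), applied to $g=x=y(w)$, gives the claim with

$$\eta(w)=O\big(Kr\tau+|h'_w|/\delta+\mathrm{dist}(b_w,u_w)\big).$$

It remains to bound the expectation. Since $b\le nu$,

$$E_{w\sim P_b^\pi}|h'_w|\le n\sum_w\pi(w)|h_w|\le n(K+1)r\tau .$$

The expectation of the last term of $\eta(w)$ is at most $\tau$, by Definition 2.1. □

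## 5 Planning Algorithm

The algorithm divides time into blocks of $K$ steps and runs two grid filters. The first predicts the signals of the current block. The second restarts from the uniform prior at the beginning of the block, and replaces the first when the block ends. A rounding error therefore stays in the filters for at most two blocks.

### 5.1 The Algorithm

Below, $C$ is a sufficiently large absolute constant and $\lambda=\log_2(2nmH/\epsilon)$.

---

**Input**: A POMDP, a forgetting time $m$ for it, and $\epsilon\in(0,1)$

**Output**: An $\epsilon$-optimal finite state controller and an estimate $\hat V$ of $V^*$

1. Compute a basis of $U$ and the rank $r$.
2. Set $L=\lceil Cr\lambda\rceil$, $\tau=2^{-L}$ and $K=\lceil m\ln(n/\tau)\rceil$. Let $\delta$ be the largest power of two not exceeding $\epsilon/(144\,C_1KN_0)$.
3. Build an MDP $\hat M$ with discount factor $\gamma$, states $(t,g,g')\in\{0,\ldots,K-1\}\times G\times G$, and initial state $(0,\mathrm{rd}(b_0),\mathrm{rd}(u))$.
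   - Action $a$ produces signal $z$ and reward $R(z)$ with probability $|g\mu_\sigma|/|g|$, where $\sigma=(a,z)$.
   - The next state is $(t+1,\,g\circ\sigma,\,g'\circ\sigma)$ if $t<K-1$, and $(0,\,g'\circ\sigma,\,\mathrm{rd}(u))$ otherwise.
4. Solve $\hat M$ by linear programming. Let $\hat V$ be the value of its initial state.
5. Return $\hat V$ and the following controller. It stores a state of $\hat M$, plays a fixed optimal action for that state, and updates the state using the signal actually received.

**Algorithm 1**: Long horizon planning

---

**Theorem 5.1** *Given a POMDP with $n$ states, rank $r$ and forgetting time $m$, Algorithm 1 returns a controller whose return is at least $V^*-\epsilon$, and an estimate with $|\hat V-V^*|\le\epsilon/2$. The controller has at most*

$$\left(\frac{m}{\epsilon}\right)^{O(r)}\left(2n\log\frac{2nmH}{\epsilon}\right)^{O(r^2)}$$

*states, and the running time is a bound of the same form times $\mathrm{poly}(\ell)$.*

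### 5.2 Algorithm Analysis

We bound the running time first, and then the error.

**Lemma 5.2** *Algorithm 1 satisfies the size and time bounds of Theorem 5.1.*

**Proof:** We have $K\le3mL$, $N_0\le(3nL)^r$ and $1/\delta=O(KN_0/\epsilon)$. Hence the number of states of $\hat M$ is

$$K|G|^2\le(m/\epsilon)^{O(r)}(nL)^{O(r^2)},$$

where $L=O(n\lambda)$. Each transition is computed in polynomial time by Lemma 4.1. The numbers involved have $\mathrm{poly}(\ell,L,\log(1/\delta))$ bits. Linear programming is polynomial in the number of states and in these bit lengths. □

**Lemma 5.3** *The quantities $\rho$ and $\eta$ of Theorem 4.2 satisfy $36N_0\rho\le\epsilon/4$ and $5\eta H\le\epsilon/4$. In particular, the conditions on the parameters in Section 4 hold.*

**Proof:** The first bound follows from the choice of $\delta$. For the second,

$$\frac{20\eta H}{\epsilon}=2^{-L}\cdot O\!\left(\frac{nrK^2N_0H}{\epsilon^2}\right)\le2^{-L}\,(2^\lambda L)^{O(r)} .$$

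Since $\log_2L\le\log_2(2C)+2\lambda$, the logarithm of the right side is at most $-Cr\lambda+O(r\lambda\log C)$. This is negative when $C$ is large.

The two bounds imply $\rho\le1/10$ and $r\tau\le\delta\le1/(10K)$. □

**Lemma 5.4** *Every policy in the POMDP has return at most $\hat V+\epsilon/2$, and the controller has return at least $\hat V-\epsilon/2$.*

**Proof:** Observe $\hat M$ at the start of each block, when its state has the form $(0,g,\mathrm{rd}(u))$. This gives an MDP of the kind studied in Section 3:

- The states are the grid vectors $g$, and the actions are the $K$-step policies $\pi$.
- The outcome is a word $w\in\Sigma^K$ with distribution $\hat P_g^\pi$, and the next state is $y(w)$.
- The discount factor is $\Gamma=\gamma^K$, and the reward is $R(w)=\frac{1-\gamma}{1-\Gamma}\sum_{t=1}^K\gamma^{t-1}R(z_t)$.

Its optimal value at $\mathrm{rd}(b_0)$ is $\hat V$. In a block that starts from $g$, the controller follows a $K$-step policy that is optimal at $g$. By Theorem 4.2(b), the cells form an $(N,\eta)$-partition with $N\le N_0$.

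Now run any deterministic policy in the true POMDP. Let $w_j$ be the word seen in block $j$, and let $\pi_j$ be the $K$-step policy used in that block. Given the past, $w_j$ has distribution $P^{\pi_j}_{b^j}$, where $b^j$ is the true belief state at the start of the block.

We claim that this is a $(\rho,\eta)$-perturbed run from $\mathrm{rd}(b_0)$. For $j=1$ this is Theorem 4.2(a). For $j>1$ it is Theorem 4.2(c), applied to $b^{j-1}$ and $\pi_{j-1}$.

The return of the run equals the return of the policy. Since $1/(1-\Gamma)\le H$, Lemma 5.3 shows that Theorem 3.1 applies with $\Delta\le\epsilon/2$. □

Theorem 5.1 follows from Lemmas 5.2 and 5.4.

## 6 Lower Bounds

The exponent $r^2$ arose because there are about $(n\log H)^r$ cells, and each of $r$ coordinates is stored to a precision inverse to this number. We now show that this is inherent in the problem.

**Theorem 6.1** *Assume ETH. There is a constant $c>0$ such that the following hold for every sufficiently large $r$, even for POMDPs with a given forgetting time $m=O(\log^2\ell)$. No algorithm approximates $V^*$ to within $1/10$:*

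*(i) in time $O(\ell^{cr^2})$, for POMDPs with at most $r$ states;*

*(ii) in time $O(\ell^{cr^2})$, for POMDPs of rank at most $r$ with $\ell\le n^{O(1)}$ and $H\le n^{O(r)}$;*

*(iii) in time $O(\ell^{cr})$, for POMDPs of rank at most $r$ with $\ell,H\le n^{O(1)}$;*

*(iv) in polynomial time, for POMDPs of rank $O(\log n)$ with $\ell,H\le n^{O(1)}$.*

By (i), the exponent of $\log H$ in Theorem 5.1 cannot be $o(r^2)$. By (ii), neither can the exponent of $n$.

Part (iii) separates the two parameters. When $H$ is polynomial in $\ell$ and $m$ is polylogarithmic in $\ell$, Theorem 5.1 gives time $F(n,\epsilon)\,\mathrm{poly}(\ell)$ for some function $F$. By (iii), no bound of the form $F(r,\epsilon)\,\mathrm{poly}(\ell)$ is possible.

We reduce from 1-in-3 SAT, which asks for an assignment that makes exactly one of the three literals in each clause true. By the sparsification lemma (Impagliazzo et al. [2001]) and the standard linear reduction from 3-SAT (Schaefer [1978]), ETH implies the following. There is $c_0>0$ such that instances with $s$ variables and at most $s$ clauses cannot be solved in time $O(2^{c_0s})$.

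### 6.1 The Construction

The agent repeatedly announces an assignment, and the POMDP responds by tossing a coin. The coin is fair if the assignment is a solution, and has a tiny negative bias otherwise. A large counter adds up the tosses until the bias shows.

The POMDP has too few dimensions to hold this counter. So the agent holds it, and the hidden state spot checks one digit at a time. Hidden spot checks of this kind go back to work on finite state verifiers (Condon and Lipton [1989], Dwork and Stockmeyer [1992]).

**Equations.** The construction has two parameters $p,d\le s$. Split the clauses into $p$ groups of size at most $\lceil s/p\rceil$. For group $i$, with its clauses numbered from zero, let

$$F_i(x)=\sum_j4^j\,\big(\text{number of true literals in clause } j\ -1\big).$$

Each bracket lies in $\{-1,0,1,2\}$. So the integer $F_i(x)$ is zero exactly when all its brackets are zero. We can write $F_i(x)=\sum_{t=1}^s\phi_{i,t}(x_t)$ with $|\phi_{i,t}|\le B=4^{\lceil s/p\rceil}$. Set

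$$T=s+d+1,\qquad\nu=\frac1{10T},\qquad\kappa=\frac{\nu}{100},\qquad\omega=\frac{\nu}{10(p+d+2)},\qquad\beta=\frac{\kappa\omega}{3s^2B^2},$$

and let $q=\lceil(5/\beta)^{1/d}\rceil$ and $Q=q^d$.

**The program.** There are $d$ digit registers, which hold a counter in base $q$, and a control register, which holds a label. Initially the counter is $\lfloor Q/2\rfloor$ and the label is $(\mathrm{guess},1)$. The labels are executed as follows.

- $(\mathrm{guess},t)$, for $t\le s$: the agent chooses a bit $x_t$. The next label is $(\mathrm{guess},t+1)$, or $\mathrm{toss}$ if $t=s$.
- $\mathrm{toss}$: a coin $\chi\in\{-1,1\}$ is shown. The next label is $(\mathrm{add},1,\chi)$.
- $(\mathrm{add},j,k)$, for $j\le d$ and $k\in\{-1,0,1\}$: the carry $k$ is added to digit $j$ modulo $q$, producing a new carry $k'$. If $j<d$, the next label is $(\mathrm{add},j+1,k')$. If $j=d$, it is $(\mathrm{guess},1)$ when $k'=0$, and $(\mathrm{end},k')$ otherwise.
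- $(\mathrm{end},\pm1)$: all registers return to their initial values.

A round of guessing, tossing and adding takes $T$ steps.

An action consists of a *claimed* label, together with the bit $x_t$ for a guess label, or a *claimed* value of digit $j$ for an add label. Every action reads and writes the control register. An add action also reads and writes its digit. The values written are computed from the claims and the coin. A *lie* is a claim that differs from the value last written to that register.

**Storing a register.** Encode register values as elements of $\{1,\ldots,M\}$, where $M=q+4s+3$. When the hidden state watches a register, it holds a record of the value $v$ that was written. It raises an alarm with some probability when a value $v'$ is claimed. We use one of two implementations.

- *Low rank.* The record is $v$ itself, and the alarm probability is $\kappa(v-v')^2/M^2$. Let $f_0=0$ and $f_1=\kappa/M^2$.
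- *Few states.* This is a version of the weak equality test of Freivalds [1981]. Let $\Lambda=1200\,TQ^2/\omega$. The record is 1 with probability $\Lambda^{v-M}/2$, is 2 with probability $\Lambda^{-v}/2$, and is 3 otherwise. The three alarm probabilities are $\kappa\Lambda^{-v'}$, $\kappa\Lambda^{v'-M}$ and $0$. Their average is $\kappa\Lambda^{-M}(\Lambda^{v-v'}+\Lambda^{v'-v})/2$. Let $f_0=\kappa\Lambda^{-M}$ and $f_1=\Lambda f_0/2$.

In both cases, a true claim about the watched register raises an alarm with probability $f_0$. A lie raises one with probability at least $f_1$. Set

$$\zeta=\frac{\omega f_1}{30},\qquad H=\frac{20\,TQ^2}{\zeta}.$$

**The POMDP.** There are two absorbing states, WIN and LOSE. The reward is 1 in WIN and 0 elsewhere. The other states are *live*. A live state is idle, or watches one register and holds a record, or watches one equation and holds two signs $\xi,\xi'\in\{-1,1\}$.

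The signal tells whether the new state is WIN, LOSE or live, and shows the coin if there is one. Under $b_0$, each register is watched with probability $\omega$, with a record of its initial value. Otherwise the state is idle.

From a live state, an action has the following effects, in order.

1. If the state watches a register that the action reads, it checks the claim. An alarm leads to LOSE and ends the step. Otherwise the state becomes idle.
2. At $\mathrm{toss}$, the coin has mean $-\kappa\xi\xi'$ if the state watches an equation, and mean zero otherwise. A state that watches an equation then becomes idle.
3. At $(\mathrm{end},k)$, with probability $\zeta$ the state moves to WIN if $k=1$, and to LOSE if $k=-1$. Otherwise it is redrawn from $b_0$. In either case the step ends.
4. An idle state starts to watch each register written by the action with probability $\omega$. At $(\mathrm{guess},1)$, it also starts to watch each equation with probability $\omega$. These events are mutually exclusive.
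5. At $(\mathrm{guess},t)$, a state that watches equation $i$ treats its two signs independently. With probability $1/t$, a sign is replaced by a fresh sign of mean $\phi_{i,t}(x_t)/B$.
6. With probability $\nu$, the state becomes idle.

### 6.2 Analysis of the Construction

We use one observation several times. For a fixed action, the probabilities of a live signal from any two live states differ by a factor of at most $(1+\kappa)/(1-\kappa)\le1+3\kappa$. So conditioning on the signal multiplies the probability of each live state by a factor in $[1-3\kappa,1+3\kappa]$.

**Lemma 6.2** *The POMDP has forgetting time $O(s)$ and rank at most $3d+4p+6$. With the second implementation, it has $3d+4p+6$ states.*

**Proof:** The first signal reveals whether the state is live. After an absorbing signal or an end action, the belief state does not depend on the prior.

Any other update consists of conditioning on the signal, applying a stochastic matrix, and applying effect 6. On live belief states, conditioning is $(1+5\kappa)$-Lipschitz in $\|\cdot\|_1$, by the observation above. Effect 6 contracts by $1-\nu$. Thus $\|b_w-u_w\|_1\le2(1-\nu/2)^{t-1}$ after $t$ steps, and $m=O(1/\nu)=O(s)$.

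With the second implementation, there are $3(d+1)$ register states, $4p$ equation states, and three others.

With the first implementation, we claim that $\mu_w\mathbf 1$, restricted to the states that watch a given register, is a polynomial of degree at most two in the record $v$. This follows by induction on the length of $w$. An action that reads the register has an alarm probability quadratic in $v$, and it erases $v$. Any other action keeps or erases $v$ with probabilities that do not depend on $v$. So each register contributes at most three dimensions to $U$. □

An *epoch* begins when the state is drawn from $b_0$, and lasts until absorption or the next end action.

**Lemma 6.3** *Condition on any history in which the state is live and the current epoch contains no lie so far.*

*(a) A lie at the next step leads to LOSE with probability at least $10\zeta$. A truthful step raises an alarm with probability at most $f_0$.*

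*(b) At a truthful toss that raises no alarm, the coin has mean zero if the last assignment $x$ is a solution, and mean at most $-\beta$ otherwise.*

**Proof:** First, the probability of not being idle is always at most $1/2$. This holds under $b_0$. It is preserved by each step, because

$$(1-\nu)\big((1+3\kappa)/2+\nu/10\big)\le1/2 .$$

Next, consider an equation at a truthful toss, or a register that a truthful action would read at the next step. Its watch could have begun at most $T$ steps ago, and it has not been read since. Hence it is being watched with probability at least

$$\frac\omega2\big((1-3\kappa)(1-\nu)\big)^T\ge\frac\omega3 .$$

The signals in between do not depend on its record or signs. These therefore retain the distribution with which they were generated.

A lying action misreports either the label or, if the label is correct, the digit that the label specifies. So it raises an alarm with probability at least $\omega f_1/3=10\zeta$. A truthful action raises one with probability at most $f_0$. This proves (a).

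Given that equation $i$ is watched, its two signs are independent. Each was last replaced at a uniformly random time $t\le s$, so each has mean $F_i(x)/(sB)$. The mean of the coin is therefore

$$-\kappa\sum_{i=1}^p\Pr[\text{equation } i\text{ is watched}]\,\frac{F_i(x)^2}{s^2B^2}.$$

Conditioning on the absence of an alarm only increases these probabilities. If $x$ is a solution, every $F_i(x)$ is zero. Otherwise some $F_i(x)^2\ge1$. This proves (b). □

**Lemma 6.4** *If the formula has a solution then $V^*\ge2/5$. Otherwise $V^*\le1/10$.*

**Proof:** Suppose there is a solution. Let the agent always announce it and never lie. By Lemma 6.3, the observed process can be coupled, up to the first alarm, with an ideal process that has fair coins and no alarms.

In an epoch of the ideal process, the counter performs a fair walk from $\lfloor Q/2\rfloor$ until it reaches $-1$ or $Q$. It reaches $Q$ with probability at least $1/2$, and the expected length of the epoch is at most $TQ^2$. So the ideal process ends in WIN with probability at least $1/2$. Its absorption time $T^*$ satisfies $E[T^*]\le TQ^2/\zeta$.

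The probability of an alarm is at most $f_0E[T^*]\le1/20$. The loss from discounting is at most $E[T^*]/H\le1/20$. Hence $V^*\ge2/5$.

Now suppose there is no solution. Fix a policy and condition on the start of an epoch. With probability one, one of the following events eventually occurs:

1. a lie;
2. an alarm at a truthful step;
3. a truthful $(\mathrm{end},1)$ with no alarm;
4. a truthful $(\mathrm{end},-1)$ with no alarm.

Let $p_1,\ldots,p_4$ be the probabilities that each is the first to occur.

Let $X$ be the sum of the coins seen so far in the epoch. By Lemma 6.3(b) and the inequality $\cosh\beta-\beta\sinh\beta\le1$, the process $e^{\beta X}$ is a supermartingale until one of the four events occurs. Therefore $p_3\le e^{-\beta Q/2}\le1/10$.

An epoch contains at most one end action, so it leads to WIN with probability at most $\zeta(p_1+p_3)$. By Lemma 6.3(a), it leads to LOSE with probability at least

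$$\zeta(10p_1+p_2+p_4)=\zeta(9p_1+1-p_3)\ge9\zeta(p_1+p_3).$$

Summing over epochs, WIN has probability at most $1/10$, and this bounds the return. □

**Proof of Theorem 6.1:** By Lemma 6.4, an approximation of $V^*$ to within $1/10$ decides the formula.

There are $O(s+dq)$ actions, and every number in the construction has $\mathrm{poly}(q,s)$ bits. So the input length and the time to build the POMDP are both at most $(qs)^{O(1)}$, with an absolute exponent. Also

$$2^{4s/(pd)}\le q\le2^{4s/(pd)}\,\mathrm{poly}(s)\qquad\text{and}\qquad\ell\ge q .$$

With the first implementation, $n\ge M\ge\max(q,s)$, so $\ell\le n^{O(1)}$ and $H\le n^{2d+O(1)}$.

For (i) and (ii), take $p=d=\lfloor(r-6)/7\rfloor$, using the second implementation for (i) and the first for (ii). Then $\ell\le2^{O(s/r^2)}\mathrm{poly}(s)$. For a small enough absolute constant $c$ and any fixed large $r$, time $O(\ell^{cr^2})$ would solve 1-in-3 SAT in time $O(2^{c_0s})$.

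For (iii), take $d=1$ and $p=\lfloor(r-9)/4\rfloor$ with the first implementation. Then $\ell\le2^{O(s/r)}\mathrm{poly}(s)$, and the same argument applies.

For (iv), take $d=1$ and $p=\lceil\sqrt s\rceil$ with the first implementation. Then $n=2^{\Theta(\sqrt s)}$ and the rank is $O(\log n)$. A polynomial time algorithm would solve 1-in-3 SAT in time $2^{O(\sqrt s)}$.

In each case, Lemma 6.2 gives $m=O(s)=O(\log^2\ell)$ for all large $s$. □
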